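\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{parskip}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\DLM}{\mathsf{DLM}}
\newcommand{\MASK}{\mathsf{mask}}
\newcommand{\NCz}{\mathsf{NC}^0}
\newcommand{\QNCz}{\mathsf{QNC}^0}
\newcommand{\ACz}{\mathsf{AC}^0}
\newcommand{\GCz}{\mathsf{GC}^0}
\newcommand{\Dblk}{D_{\mathsf{blk}}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\bits}{\{0,1\}}

\newtheoremstyle{spaced}{10pt}{10pt}{\itshape}{}{\bfseries}{.}{0.5em}{}
\theoremstyle{spaced}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{Separating quantum circuits from diffusion language models\\ by cut-and-paste}
\author{Claude}
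\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diffusion language models ($\DLM$s) generate text by filling in many masked positions at once. Arunachalam, Dutt, Krovi and Sengupta showed that an $n$-bit product of even-parity blocks can be sampled by a constant-depth quantum circuit, yet stays at constant distance from every constant-round $\DLM$ built from $\GCz$ circuits, even one with $n^{0.9}$ chain-of-thought tokens and $n^{0.9}$ revision/remasking events. We reprove their theorem from the same parity correlation bound, with two gains:
\begin{enumerate}
\item \textbf{A short proof.} One application of Cauchy--Schwarz replaces the entropy estimates and the case analysis. One union bound handles chain-of-thought, revision and remasking together.
\item \textbf{A stronger conclusion.} The total variation distance improves from a small constant to $1-2^{-\Omega(n^{0.99})}$.
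\end{enumerate}
\end{abstract}

\setcounter{tocdepth}{2}
{\footnotesize\tableofcontents}

\section{Introduction}

Unconditional quantum advantage is out of reach for general computation, but it can be proved when both sides are shallow. Bravyi, Gosset and K\"onig~\cite{BGK18} found a relation that constant-depth quantum circuits ($\QNCz$) solve and their classical analogues ($\NCz$) do not. Later work strengthened the classical side to $\ACz$~\cite{BKST19} and obtained separations for sampling~\cite{BP26,GKM26}.

Arunachalam, Dutt, Krovi and Sengupta~\cite{ADKS26} carried this program over to language models. Their main theorem separates $\QNCz$ from diffusion language models ($\DLM$s). Its hard distribution takes one line to define, while its lower bound is a long information-theoretic argument. This leads us to ask:
\begin{quote}
\centering
\emph{Is there a direct reason why shallow $\DLM$s cannot sample many parity blocks?}
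\end{quote}

\subsection{Main result}

Split $n$ bits into $M=n^{0.99}$ blocks of length $B=n^{0.01}$, and let $\Dblk$ be uniform on the strings in which every block has even parity. We give a short proof of \cite[Theorem~4.1]{ADKS26}, in the following stronger form (Theorem~\ref{thm:main}):
\begin{enumerate}
\item $\Dblk$ has an exact $\QNCz$ sampler;
\item the output of any constant-round $\DLM$ with $\GCz[\log n]$ scheduler and denoisers, $n^{0.9}$ chain-of-thought tokens and $n^{0.9}$ revision/remasking events has distance at least $1-2^{-(1/2-o(1))M}$ from $\Dblk$.
\end{enumerate}
The only result we use without proof is Kumar's bound on the correlation of $\GCz$ with parity~\cite{Kum23}. The original proof also takes this bound as a black box.

\subsection{Distributional separation}

\subsubsection{Diffusion models (a high level overview)}

A $\DLM$ starts from a fully masked string. In each round a scheduler picks some positions, and denoisers fill them in \emph{independently}, given the current string. The model may use extra positions as workspace (chain-of-thought). It may also overwrite or erase tokens (revision and remasking). We call a model with none of these extra features \emph{basic}.

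\subsubsection{Prior works and context}

\begin{enumerate}[$(i)$]
\item Jiang, Haghtalab and Chen~\cite{JHC26} introduced the circuit model of $\DLM$s. They showed that a basic constant-round $\ACz$ model cannot sample one even-parity block exactly, by turning such a sampler into a circuit for parity.
\item Arunachalam et al.~\cite{ADKS26} introduced $\Dblk$ and proved the theorem we revisit, for a small constant distance that depends on the number of rounds. They distinguish blocks completed by several tokens at once from blocks completed by a single token. A lower bound for mixtures of product distributions limits the first kind. For the second kind, they track entropy deficits under a reweighted law on executions, select a good block, and use Pinsker's inequality to plant uniform bits in it. They then go through the argument again to allow revision.
\item Zhang, Liang, Jiang, Yuan and Zhang~\cite[Lemma~4.2 and Theorem~4.6]{ZLJ26} recently showed that sampling parity in constantly many $\ACz$ rounds needs nearly linear chain-of-thought. They fix the chain-of-thought string and test with a shallow circuit whether a given output is possible. This argument concerns exact sampling, without revision and with $O(\log n)$ random bits per token, so it does not give the theorem of~\cite{ADKS26}.
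\end{enumerate}

We keep two ideas from these papers: feeding uniform bits to the model so that its last token predicts a parity~\cite{JHC26,ADKS26}, and enumerating the contents of the workspace~\cite{ADKS26,ZLJ26}. Our central identity is an instance of the \emph{cut-and-paste} property of Bar-Yossef, Jayram, Kumar and Sivakumar~\cite{BJKS04} from communication complexity. The passage from one parity to many is the usual Fourier expansion behind Vazirani's XOR lemma, used for a similar purpose in~\cite{BKST19}. Our contribution is to apply cut-and-paste with the last tokens of the blocks as one ``player'' and all other tokens as the second. We then never have to show that any token is close to uniform.

\subsubsection{Proof sketch}

\begin{enumerate}
\item \textbf{Cut-and-paste.} Take a basic $\DLM$ with output law $Q$. Call the last position it writes in each block \emph{closing}, and call the others \emph{free}. The target $\Dblk$ can be generated on the same schedule, with fair coins at free positions and the parity rule at closing positions. Exchanging the closing rules of these two processes gives hybrids $G$ and $H$ with $Q\cdot\Dblk=G\cdot H$ pointwise. Here $H$ uses fair coins at free positions and the model at closing positions.
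\item \textbf{Many parities at once.} The hybrid $H$ makes all blocks even only if a shallow circuit guesses $M$ parities of uniform bits, which has probability $O(2^{-M})$. By Cauchy--Schwarz, $Q$ and $\Dblk$ share only $O(2^{-M/2})$ of their mass.
\item \textbf{Workspace, revision and remasking.} Hard-wiring the history of the workspace and of the revised positions leaves a basic $\DLM$. There are only $2^{o(M)}$ such histories, so we can sum over them.
\end{enumerate}

\subsection{Outlook and further directions}

The uniform distribution has distance $1-2^{-M}$ from $\Dblk$, so our exponent is optimal up to a factor of two. We do not know the right constant. Hardness against linear chain-of-thought, asked for in~\cite{ADKS26}, needs a different distribution, since a two-round $\DLM$ with $n$ workspace tokens can imitate the sampler of Lemma~\ref{lem:quantum}.

\textbf{Final remarks.} The paper~\cite{ADKS26} also states a functional separation for transformers, by reduction to a lower bound of Chen, Peng and Wu~\cite{CPW25}. That result is independent of the theorem above, and we do not treat it.

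\section{Preliminaries and Background}

\paragraph{Notation.} Logarithms are to base $2$, and $[n]=\{1,\dots,n\}$. For distributions $P,Q$ on a finite set, we use total variation distance through the identity
\[
1-\TV(P,Q)=\sum_y\min\{P(y),Q(y)\}.
\]

\subsection{Circuits}

A $\QNCz$ sampler applies a constant-depth circuit of one- and two-qubit gates to $\poly(n)$ qubits in the state $|0\rangle$, and measures $n$ designated qubits.

A $\mathsf G(k)$ gate is a Boolean gate of any fan-in that is constant on all inputs with at least $k$ ones, or constant on all inputs with at least $k$ zeros~\cite{Kum23}. For $k\ge1$ these include $\mathsf{AND}$, $\mathsf{OR}$ and $\mathsf{NOT}$. We call a circuit \emph{shallow} if it is a $\GCz[\log n]$ circuit: it has depth $O(1)$, size $\poly(n)$, and $\mathsf G(k)$ gates with $k=O(\log n)$. A \emph{randomized} circuit also reads polynomially many fair coins. Shallow circuits remain shallow when inputs are fixed and when constantly many layers of them are composed. Throughout, ``large $n$'' means larger than a threshold that depends only on the bounds on depth, size, $k$ and number of rounds, and on the block length as a function of $n$.

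\subsection{Diffusion models}

We use the model of~\cite{JHC26,ADKS26}. A \emph{state} is a string over $\{0,1,\MASK\}$ with $n$ output positions and $s$ workspace (chain-of-thought) positions. A \emph{shallow $\DLM$} starts from the all-$\MASK$ state and runs for $T=O(1)$ rounds. Round $t$ has three parts.
\begin{enumerate}
\item \emph{Scheduling.} A deterministic shallow circuit, which may depend on $t$, reads the state and selects a set of positions, masked or not.
\item \emph{Denoising.} Each selected position $i$ receives the bit output by a randomized shallow circuit $p_{t,i}$. This circuit reads the state at the start of the round and has its own independent coins.\footnote{This includes denoisers that output their marginal probability in binary, since comparing that number with a uniformly random one is in $\ACz$.}
\item \emph{Remasking.} A possibly randomized rule resets some positions to $\MASK$.
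\end{enumerate}
After round $T$ no output position is masked, and these $n$ bits are the sample. A \emph{revision/remasking event} occurs whenever a bit in an output position is changed or erased. We allow at most $R$ events in each run. Changes to the workspace are not counted.

A shallow $\DLM$ is \emph{basic} if it has no workspace and no remasking and, on every state, its scheduler selects only masked positions, and selects all of them in round $T$. A basic $\DLM$ thus writes each position exactly once, whichever bits are written.

\section{Distributional separation: quantum circuits versus DLMs}

\subsection{Main result}

\paragraph{Candidate problem.} Partition $[n]$ into $M$ blocks of size $B$. For $x\in\bits^n$, let $\sigma(x)\in\bits^M$ list the parities of the blocks of $x$. The block-parity distribution of~\cite{ADKS26} is uniform on $\calC:=\{y:\sigma(y)=0\}$:
\[
\Dblk(y)=2^{M-n}\,\mathbf 1[y\in\calC].
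\]

\begin{theorem}\label{thm:main}
Let $n=MB$ with $B=(\log n)^{\omega(1)}$.
\begin{enumerate}
\item Some $\QNCz$ circuit samples $\Dblk$ exactly.
\item Let $P$ be the output law of a shallow $\DLM$ with $T=O(1)$ rounds, $s$ workspace tokens and at most $R$ revision/remasking events. For large $n$,
\[
\TV(P,\Dblk)\ \ge\ 1-(n+1)^{R}\cdot 3^{T(s+R)}\cdot 2^{1-M/2}.
\]
\end{enumerate}
\end{theorem}

The parameters of~\cite[Theorem~4.1]{ADKS26} are $B=n^{0.01}$, $M=n^{0.99}$ and $s=R=n^{0.9}$. For these the bound is $1-2^{-(1/2-o(1))M}$, which rules out every constant distance below $1$. Taking $B=n^{\varepsilon/2}$ gives the same conclusion for $s=R=n^{1-\varepsilon}$.

\subsection{Quantum upper bound}

For part 1 it suffices to run the classical parity sampler of~\cite{Bab87,BL87} reversibly.

\begin{lemma}\label{lem:quantum}
A depth-$3$ circuit of Hadamard and $\mathsf{CNOT}$ gates samples $\Dblk$ exactly.
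\end{lemma}

\begin{proof}
For each block take ancillas $r_1,\dots,r_{B-1}$ and outputs $y_1,\dots,y_B$. Apply a Hadamard gate to each $r_i$, then a $\mathsf{CNOT}$ from each $r_i$ to $y_i$, then a $\mathsf{CNOT}$ from each $r_i$ to $y_{i+1}$. Measuring gives $y=(r_1,\,r_1\oplus r_2,\,\dots,\,r_{B-2}\oplus r_{B-1},\,r_{B-1})$ for a uniform $r$. The map $r\mapsto y$ is a bijection from $\bits^{B-1}$ onto the even strings, and different blocks are independent.
\end{proof}

\subsection{Lower bound: important lemmas}

We use the following theorem, which extends the $\ACz$ bound of~\cite{Has14,IMP12}.

\begin{theorem}[{Kumar~\cite[Theorem~1.5]{Kum23}}]\label{thm:kumar}
For every $d$ there is $c_d>0$ such that, if $f:\bits^N\to\bits$ has a circuit of $\mathsf G(k)$ gates with depth $d$ and size $m$, then for uniform $x$,
\[
\Big|\E\big[(-1)^{f(x)+x_1+\dots+x_N}\big]\Big|\ \le\ 2^{\,k-c_dN/(k+\log m)^{d-1}}.
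\]
\end{theorem}

\subsubsection{Guessing many parities}

\begin{lemma}\label{lem:parities}
Let $g:\bits^n\to\bits^M$ be a randomized shallow circuit and let $x$ be uniform. For large $n$, we have $\Pr[g(x)=\sigma(x)]\le 4\cdot2^{-M}$.
\end{lemma}

\begin{proof}
By averaging over the coins, we may assume that $g$ is deterministic. For $S\subseteq[M]$, put $\chi_S(x):=\prod_{b\in S}(-1)^{\sigma_b(x)}$. For $u\in\bits^S$, let $f_{S,u}(x)\in\bits$ indicate that $g_b(x)=u_b$ for all $b\in S$. Expanding the product below, and splitting each term according to the value of $(g_b)_{b\in S}$, gives
\begin{equation}\label{eq:expand}
\Pr[g=\sigma]
=\E\prod_{b=1}^M\frac{1+(-1)^{g_b+\sigma_b}}{2}
\ \le\ 2^{-M}\sum_{S\subseteq[M]}\ \sum_{u\in\bits^S}\big|\E[f_{S,u}\,\chi_S]\big|.
\end{equation}
The term $S=\emptyset$ equals $1$. If $S\neq\emptyset$, then $\E[\chi_S]=0$, so $\E[f_{S,u}\chi_S]=-\frac12\E[(-1)^{f_{S,u}}\chi_S]$. Each $f_{S,u}$ is an $\mathsf{AND}$ of outputs of $g$ and their negations, so all of them are shallow with common parameters $d,m,k$. Fix the bits outside the blocks in $S$, apply Theorem~\ref{thm:kumar} to the remaining $N=|S|B$ bits, and average. This yields
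\[
\big|\E[f_{S,u}\,\chi_S]\big|\ \le\ \Big(2^{\,k-c_dB/(k+\log m)^{d-1}}\Big)^{|S|}\ \le\ (2M)^{-|S|}
\]
for large $n$, because $k+\log m=O(\log n)$ and $B=(\log n)^{\omega(1)}$. So the right side of~\eqref{eq:expand} is at most $2^{-M}\sum_S M^{-|S|}=2^{-M}(1+1/M)^M\le4\cdot2^{-M}$.
\end{proof}

\subsubsection{Cut-and-paste for basic DLMs}

Fix a basic $\DLM$ with output law $Q$. When the scheduler selects all remaining masked positions of a block, call the one of largest index \emph{closing}. Call every other selected position \emph{free}. Every run has exactly one closing position in each block. Which positions are closing in a round is a shallow function of the state at the start of that round.

We define two hybrid processes, each using the scheduler of the $\DLM$ on its own current state.
\begin{itemize}
\item In the first, free positions are filled by their denoisers. Each closing position then receives the XOR of the other $B-1$ bits of its block. Let $G$ be the output law.
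\item In the second, we draw a uniform $x\in\bits^n$ in advance. Each free position $i$ receives $x_i$, and closing positions are filled by their denoisers. Let $H$ be the output law.
\end{itemize}

\begin{lemma}\label{lem:paste}
For every $y\in\bits^n$, we have $Q(y)\,\Dblk(y)=G(y)\,H(y)$.
\end{lemma}

\begin{proof}
The scheduler is deterministic and written bits never change. Hence only one sequence of states can end in $y$, namely the one obtained by filling the selected positions with the bits of $y$ in every round. This sequence is the same for the $\DLM$ and for both hybrids, and it determines $M$ closing and $n-M$ free positions.

Let $q_i(y)$ be the probability that the denoiser of position $i$ outputs $y_i$, in the round and state of this sequence at which $i$ is selected. Let $\alpha(y)$ and $\beta(y)$ be the products of the $q_i(y)$ over the free and the closing positions respectively. A process outputs $y$ exactly when each of its writes along this sequence agrees with $y$. The coins of the different denoisers and the bits $x_i$ are all independent, so\footnote{The formula for $Q$ is the standard likelihood of a deterministically scheduled decoder; see, e.g., \cite[Proposition~5]{WLLL26}.}
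\begin{align*}
Q(y)&=\alpha(y)\cdot\beta(y), & G(y)&=\alpha(y)\cdot\mathbf 1[y\in\calC],\\
H(y)&=2^{M-n}\cdot\beta(y), & \Dblk(y)&=2^{M-n}\cdot\mathbf 1[y\in\calC].
\end{align*}
The two diagonals have the same product.
\end{proof}

\subsection{Proof of the classical lower bound}

\subsubsection{Step 1: The basic model}

\begin{lemma}\label{lem:basic}
For large $n$, the output law $Q$ of a basic $\DLM$ satisfies
\[
\sum_y\min\{Q(y),\Dblk(y)\}\le2^{1-M/2}.
\]
\end{lemma}

\begin{proof}
Unrolling the $T$ rounds of the second hybrid gives a randomized shallow circuit $F$ such that $F(x)\sim H$ for uniform $x$. Define the randomized shallow circuit $g$ by
\[
g_b(x):=\bigvee_{i\in\text{block }b}\big(x_i\oplus F(x)_i\big).
\]
Within a block, $F(x)$ can differ from $x$ only at the closing position. The $\mathsf{OR}$ above therefore equals the XOR of the same bits, that is, $g(x)=\sigma(x)\oplus\sigma(F(x))$. By Lemma~\ref{lem:parities},
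\[
H(\calC)=\Pr[g(x)=\sigma(x)]\le4\cdot2^{-M}.
\]
Since $\Dblk$ vanishes outside $\calC$, Lemma~\ref{lem:paste} and Cauchy--Schwarz give
\begin{align*}
\sum_y\min\{Q(y),\Dblk(y)\}
&\le\sum_{y\in\calC}\sqrt{Q(y)\Dblk(y)}
=\sum_{y\in\calC}\sqrt{G(y)H(y)}\\
&\le\sqrt{G(\calC)\,H(\calC)}\le2^{1-M/2}.\qedhere
\end{align*}
\end{proof}

\subsubsection{Step 2: Allowing workspace, revision and remasking}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part 1 is Lemma~\ref{lem:quantum}. For part 2, let $\calA$ be the given $\DLM$. The \emph{record} of a run consists of the set $J$ of output positions at which some event occurs, together with the contents of $J$ and of the workspace at the end of each round. Since $|J|\le R$, at most $(n+1)^R\cdot3^{T(s+R)}$ records occur.

For each record $\rho$ that occurs, with set $J$, we define a basic $\DLM$ $\calA_\rho$ on the $n$ output positions.
\begin{itemize}
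\item On $J$, it writes in round $1$ the final bits listed in $\rho$.
\item Outside $J$, in round $t$ it runs the scheduler and denoisers of $\calA$. Their inputs from $J$ and from the workspace are hard-wired to the contents that $\rho$ lists for the end of round $t-1$ (all $\MASK$ if $t=1$). It skips selected positions that are already written, and in round $T$ it selects every position that is still masked.
\end{itemize}
These circuits are shallow, with bounds that do not depend on $\rho$. So for large $n$, Lemma~\ref{lem:basic} applies to the output law $Q_\rho$ of every $\calA_\rho$.

Run $\calA$ and $\calA_\rho$ with the same denoiser coins, and suppose that the run of $\calA$ has record $\rho$. We claim that the two agree on $[n]\setminus J$ after every round. Indeed, if they agree before round $t$, then their circuits receive the same inputs in round $t$. They therefore fill the same masked positions of $[n]\setminus J$ with the same bits. (For $t=T$, both fill all of them.) Neither changes or erases a bit in $[n]\setminus J$, so the claim follows by induction. Their final bits on $J$ agree by construction, so they have the same output. Thus
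\[
\Pr[\calA\text{ has record }\rho\text{ and outputs }y]\le Q_\rho(y),
\qquad\text{and hence}\qquad
P(y)\le\sum_\rho Q_\rho(y).
\]
Since $a\mapsto\min\{a,\Dblk(y)\}$ is nondecreasing and subadditive on $a\ge0$, Lemma~\ref{lem:basic} gives
\[
1-\TV(P,\Dblk)\ \le\ \sum_\rho\sum_y\min\{Q_\rho(y),\Dblk(y)\}\ \le\ (n+1)^R\cdot3^{T(s+R)}\cdot2^{1-M/2}.\qedhere
\]
\end{proof}

\end{document}
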